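\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sel}{\mathbf{s}}
\newcommand{\fk}{\mathcal{FK}}
\newcommand{\cert}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\key}{\mathsf{key}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\LS}{\mathsf{L}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\ul}[1]{\underline{#1}}

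\title{Consistent Answers to Self-Join-Free Conjunctive Queries under Primary Keys and Foreign Keys about the Query:\\
A First-Order Dichotomy, and a Five-Way Classification in the Unmixed Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent query answering asks whether a query holds in all repairs of an inconsistent database. We study it for self-join-free Boolean conjunctive queries, primary keys, foreign keys, and symmetric-difference repairs. The foreign keys are assumed to be \emph{about the query}: they mention only its relations, and its atoms satisfy them. For unary foreign keys, Hannula and Wijsen (PODS 2022) determined which of these problems are first-order rewritable. They left open the complexity of the other problems, and the case of composite foreign keys.

We show that every problem in their class is in $\FO$, $\LS$-complete, $\NL$-complete, $\PT$-complete, or $\coNP$-complete, and we give decidable syntactic criteria for the five cases. The classification also covers composite foreign keys that are \emph{unmixed}, meaning that each lies entirely inside or entirely outside the primary key of the referencing relation. For arbitrary foreign keys about the query, mixed or not, we characterize first-order rewritability and prove membership in $\coNP$.
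\end{abstract}

\noindent\textbf{Keywords:} consistent query answering, primary key, composite foreign key, complexity classification

\section{Introduction}

A database that violates its integrity constraints can usually be repaired in many ways. Consistent query answering (CQA), due to Arenas, Bertossi, and Chomicki~\cite{ABC99}, accepts an answer only if all repairs support it. We use their original notion of repair: a consistent database whose symmetric difference with the given one is inclusion-minimal.

When the constraints are primary keys and $q$ is a self-join-free Boolean conjunctive query, the resulting problem $\cert{q}$ is well understood. Koutris and Wijsen~\cite{KW17,KW21} proved that it is in $\FO$, $\LS$-complete, or $\coNP$-complete. Hannula and Wijsen~\cite{HW22} added foreign keys, whose violations can also be repaired by insertions. Figure~\ref{fig:db} shows why this matters. Primary keys are underlined, orders reference customers, and customers reference countries.

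\begin{figure}[h]\centering\small
\begin{tabular}[t]{c|ll}
$\mathsf{ORDER}$ & \ul{id} & cust\\\cline{2-3}
 & 1 & Ann\\
 & 2 & Bob
\end{tabular}\quad
\begin{tabular}[t]{c|lll}
$\mathsf{CUST}$ & \ul{cust} & status & code\\\cline{2-4}
 & Ann & gold & PE\\
 & Ann & silver & CL\\
 & Bob & gold & CL
\end{tabular}\quad
\begin{tabular}[t]{c|ll}
$\mathsf{COUNTRY}$ & \ul{code} & name\\\cline{2-3}
 & PE & Peru
\end{tabular}
\caption{A database that violates a primary key and a foreign key.}\label{fig:db}
\end{figure}

The query
\[
q_0=\{\mathsf{ORDER}(\ul{z},x),\ \mathsf{CUST}(\ul{x},\text{`gold'},y),\ \mathsf{COUNTRY}(\ul{y},w)\}
\]
asks for an order placed by a gold customer from a listed country. With primary keys alone, we falsify $q_0$ by keeping Ann's silver tuple. With foreign keys, that choice forces the insertion of a country CL. Bob's tuple can then no longer be deleted, and $q_0$ holds after all. Thus a choice made for one customer can create an obligation for another.

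Following~\cite{HW22}, we fix a self-join-free Boolean conjunctive query $q$ and a set $\fk$ of foreign keys \emph{about} $q$. This means that $\fk$ mentions only relations of $q$, and that $q$, read as a database, satisfies $\fk$.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textsc{Problem} $\cert{q,\fk}$.\\
\textbf{Input:} a database $\db$.\\
\textbf{Question:} do all repairs of $\db$ for the primary keys and $\fk$ satisfy $q$?
\end{minipage}}
\end{center}

The main theorem of~\cite{HW22} decides whether this problem is in $\FO$, provided that all foreign keys are unary. Outside $\FO$ it gives only $\LS$-hardness or $\NL$-hardness. We remove the restriction to unary foreign keys, and we determine the exact complexity for a class that includes all unary ones. Call a foreign key \emph{mixed} if it uses both a primary-key attribute and another attribute of the referencing relation. A unary foreign key is never mixed.

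\begin{theorem}\label{thm:intro}
Let $q$ be a self-join-free Boolean conjunctive query, and let $\fk$ be a set of foreign keys about $q$, of any arities.
\begin{enumerate}
\item $\cert{q,\fk}$ is in $\coNP$. It is either in $\FO$ or $\LS$-hard, it is decidable which, and in the first case a first-order rewriting can be constructed.
\item If no foreign key in $\fk$ is mixed, then $\cert{q,\fk}$ is in $\FO$, $\LS$-complete, $\NL$-complete, $\PT$-complete, or $\coNP$-complete. The case can be computed from $q$ and $\fk$. All five cases occur for unary foreign keys.
\end{enumerate}
\end{theorem}

The theorem answers two questions from~\cite[Section~9]{HW22}: the classification beyond $\FO$ for unary foreign keys, and the $\FO$ boundary for composite ones. It also shows that foreign keys can make an ordinary query intractable. Under primary keys alone, the problem for $q_0$ is in $\FO$. With the two foreign keys above, it is $\coNP$-complete. We do not obtain the full classification for mixed foreign keys; see Section~\ref{sec:disc}.

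Sections~\ref{sec:related} and~\ref{sec:prelim} review earlier work and fix notation. Section~\ref{sec:links} gives a normal form and defines interference. Section~\ref{sec:main} states the criteria behind Theorem~\ref{thm:intro}. Sections~\ref{sec:nl} and~\ref{sec:hard} present the lower bounds, and Sections~\ref{sec:fo} and~\ref{sec:upper} the upper bounds. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

The classification of CQA for primary keys began with Fuxman and Miller~\cite{FM05} and was completed for self-join-free conjunctive queries in~\cite{KW17,KW21}. We use that result as a black box. Later work gives a uniform algorithm for the tractable cases~\cite{FPSS23}, treats self-joins in path queries and two-atom queries~\cite{KOW21,PSS24}, and studies combined complexity~\cite{H26}. These papers do not impose foreign keys on repairs. In particular, it is shown in~\cite{KW21} that self-join-free queries with only foreign-to-primary key joins stay in $\LS$. The query $q_0$ shows that such queries can become $\coNP$-hard once the foreign keys are enforced.

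Keys and inclusion dependencies have been studied together under several repair semantics~\cite{CLR03,CM05,CFK15}. Those results bound the complexity of whole classes of constraints. To our knowledge, \cite{HW22} is the only earlier classification, query by query, in our setting. Besides the $\FO$ boundary, it gives one $\NL$-complete and one $\PT$-complete example, the latter through dual Horn satisfiability.

We build on several ideas from these papers. Our collapse operation and our notion of interference extend \emph{obedience} and \emph{block-interference} from~\cite{HW22}. The reachability reduction, the exchange argument in Lemma~\ref{lem:chase}, and the deletion of dangling blocks in Lemma~\ref{lem:mirror} are also adapted from there. Lemma~\ref{lem:swap} is from~\cite{KW17}, and purification is from~\cite{W13}. We obtain finite repairs through Rosati's finite controllability theorem~\cite{R11}. Our contributions are the treatment of composite foreign keys, the criteria for $\PT$-hardness and $\coNP$-hardness, and the matching algorithms.

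\section{Preliminaries}\label{sec:prelim}

\subsection{CQA for Primary Keys}

Every relation name has an arity $n$ and a key length $k$ with $1\le k\le n$. Its first $k$ positions are \emph{key positions}, and the others are \emph{non-key positions}. A relation name, and any atom over it, is \emph{all-key} if $k=n$ and \emph{proper} otherwise. The terms of an atom $F$ are variables and constants. We write $\vars(F)$ for its variables and $\key(F)$ for those at key positions. A \emph{fact} is a variable-free atom, and a \emph{database} is a finite set of facts. A \emph{block} consists of all facts of a database with a given relation name and key value. Two facts \emph{conflict} if they are distinct but have the same relation name and key value. A \emph{key-repair} is a maximal conflict-free subset of a database.

From now on, a \emph{query} $q$ is a finite set of atoms with distinct relation names. We identify these atoms with their names and consider only databases over these names. A \emph{valuation} maps variables to constants. It is an \emph{embedding} of $q$ into a set $D$ of facts if it maps every atom of $q$ into $D$. We write $D\models q$ if an embedding exists. The problem $\cert{q}$ asks whether all key-repairs of the input satisfy $q$.

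Let $p\subseteq q$. A set $X$ of variables is \emph{closed under $p$} if $\key(F)\subseteq X$ implies $\vars(F)\subseteq X$ for all $F\in p$. The least such superset of $X$ is $\cl_p(X)$. We omit $p$ when $p=q$, and we put $F^+=\cl_{q\setminus\{F\}}(\key(F))$. A \emph{path in $p$ outside $Z$} is a sequence of one or more variables, none in $Z$, in which consecutive variables occur together in an atom of $p$.

An atom $F$ \emph{attacks} a variable $x$ if a path in $q$ outside $F^+$ leads from $\vars(F)$ to $x$. It attacks an atom $G\ne F$ if it attacks a variable of $G$. These attacks are the edges of the \emph{attack graph}. The attack is \emph{strong} if $\key(G)\not\subseteq\cl(\key(F))$, and a cycle is strong if one of its attacks is. All-key atoms attack nothing and do not affect closures.

\begin{theorem}[\cite{KW17,KW21}]\label{thm:kw}
If the attack graph of $q$ is acyclic, then $\cert{q}$ is in $\FO$, and a rewriting can be constructed. If it has no strong cycle, then $\cert{q}$ is in $\LS$. If it has a strong cycle, then $\cert{q}$ is $\coNP$-complete.
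\end{theorem}

Here $\FO$ is the class of problems defined by a first-order sentence, called a \emph{rewriting}. Hardness refers to first-order reductions for $\LS$ and $\NL$, logspace reductions for $\PT$, and polynomial-time many-one reductions for $\coNP$. An $\LS$-hard problem is not in $\FO$~\cite{I99}.

\subsection{Foreign Keys}

A \emph{foreign key} is an expression $\sigma=R[j_1,\dots,j_k]\to S$, where $j_1,\dots,j_k$ are distinct positions of $R$ and $k$ is the key length of $S$. It requires that for every fact $R(a_1,\dots,a_n)$ there is an $S$-fact with key value $(a_{j_1},\dots,a_{j_k})$. We call $R$ the \emph{source} and $S$ the \emph{target}; they may coincide. Put $\pos(\sigma)=\{j_1,\dots,j_k\}$. The foreign key is \emph{mixed} if $\pos(\sigma)$ contains both a key position and a non-key position. It is \emph{about $q$} if $R$ and $S$ occur in $q$, and the terms of $R$ at $j_1,\dots,j_k$ are, in order, the terms at the key positions of $S$.

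\subsection{CQA for Primary and Foreign Keys}

A \emph{repair} of $\db$ is a conflict-free database $\rep$ that satisfies $\fk$ and whose symmetric difference with $\db$ is inclusion-minimal among such databases. A database is a \emph{yes-instance} of $\cert{q,\fk}$ if all its repairs satisfy $q$, and a \emph{no-instance} otherwise. For $\fk=\emptyset$ the problem is $\cert{q}$.

\section{Links and Interference}\label{sec:links}

Repairs may invent values, and invented values may force further insertions. We first remove this complication.

A \emph{link} is a foreign key about $q$ with a proper source and an all-key target. A link $\sigma\colon N\to O$ and an $N$-fact $B$ determine the $O$-fact $\sigma(B)$ that $B$ requires. Note that $\sigma(\theta(N))=\theta(O)$ for every valuation $\theta$. For a set $\Sigma$ of links and a set $D$ of facts, let $\Sigma(D)$ be the set of all facts $\sigma(B)$ with $\sigma\in\Sigma$ and $B\in D$. We write $\Sigma(B)$ for $\Sigma(\{B\})$.

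A \emph{selection} is a conflict-free set $\sel$ of proper facts of $\db$. It \emph{blocks} a valuation $\theta$ if one of its facts conflicts with a fact of $\theta(q)$. It is a \emph{solution} if it blocks every embedding of $q$ into $\db\cup\Sigma(\sel)$.

\begin{proposition}\label{prop:sol}
If $\Sigma$ is a set of links, then $\db$ is a no-instance of $\cert{q,\Sigma}$ if and only if it has a solution. In particular, $\cert{q,\Sigma}$ is in $\coNP$.
\end{proposition}

For a link $\sigma\colon N\to O$, let $X_\sigma$ be the set of variables that $N$ has at the key positions in $\pos(\sigma)$. The link is \emph{idle} if $\vars(O)\subseteq\cl_{q\setminus\{N\}}(X_\sigma)$. For example, a link that uses only key positions is idle. A pair $(q,\Sigma)$ is \emph{normal} if $\Sigma$ is a set of links that are not idle. A normal pair is \emph{unmixed} if no link is mixed, in which case all its links use only non-key positions.

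\begin{definition}[Normal form]\label{def:nf}
A \emph{normal form} of a query and a set of foreign keys about it is obtained as follows.
\begin{enumerate}
\item Close the foreign keys under \emph{composition}: given $R[j_1,\dots,j_k]\to S$ and $S[i_1,\dots,i_\ell]\to T$, where $i_1,\dots,i_\ell$ are key positions, add $R[j_{i_1},\dots,j_{i_\ell}]\to T$.
\item Call a proper atom $S$ \emph{collapsible} if each of its non-key positions holds a variable that occurs once in $S$, and every other atom containing one of these variables is all-key and is the target of a foreign key from $S$. To \emph{collapse} $S$, delete those other atoms, the foreign keys that mention them, and the non-key positions of $S$. Collapse atoms as long as possible.
\item Delete the foreign keys that are not links.
\item Delete the idle links.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:nf}
Let $\fk$ be about $q_0$, and let $(q,\Sigma)$ be a normal form of $(q_0,\fk)$. Then $(q,\Sigma)$ is normal, and it is unmixed if $\fk$ has no mixed foreign key. There are effectively constructible first-order reductions between $\cert{q_0,\fk}$ and $\cert{q,\Sigma}$ in both directions.
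\end{theorem}

\begin{example}
In the example of the introduction, $\mathsf{COUNTRY}(\ul{y},w)$ collapses to $\mathsf{COUNTRY}(\ul{y})$, and the only link is $\mathsf{CUST}[3]\to\mathsf{COUNTRY}$. The query $\{R(\ul{x},y,z),S(\ul{x,z},y)\}$ with $R[1,3]\to S$ is used in~\cite{HW22} to illustrate the difficulty of composite foreign keys. It has no collapsible atom and no link, so its foreign key has no effect on consistent answers.
\end{example}

The next definition identifies the links through which blocking one embedding can create another.

\begin{definition}[Interference]\label{def:int}
Let $\sigma\colon N\to O$ be a link of a normal pair $(q,\Sigma)$. Put $K_\sigma=\cl(X_\sigma)$. Let $q^N$ be $q$ without $N$ and without the targets of the links from $N$. We say that $\sigma$ \emph{interferes} if $\vars(O)\not\subseteq K_\sigma$ and at least one of the following holds:
\begin{itemize}
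\item[(I1)] some non-key position of $N$ outside $\pos(\sigma)$ holds a constant, a variable that is repeated in $N$, or a variable of $q^N$;
\item[(I2)] a path in $q^N$ outside $K_\sigma$ leads from $\key(N)$ to $\vars(O)$.
\end{itemize}
\end{definition}

Compared with block-interference~\cite{HW22}, there are two changes. The set $K_\sigma$ depends on the link, because all facts of a block agree on the key positions that the link copies. Also, paths may not use the targets of $N$, because an $N$-fact supplies its own target facts.

\section{Main Theorem}\label{sec:main}

Let $(q,\Sigma)$ be an unmixed normal pair. Then every $K_\sigma$ equals $K=\cl(\emptyset)$. A target is \emph{hot} if some link into it interferes, and \emph{cold} otherwise. A link $\sigma$ \emph{covers} a target $O'$ if some link $\sigma'$ from the same source into $O'$ has $\pos(\sigma')\subseteq\pos(\sigma)$. We need four conditions.
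\begin{itemize}
\item[(C1)] There are interfering links $\sigma_1\colon N_1\to O_1$ and $\sigma_2\colon N_2\to O_2$ such that $\sigma_1$ does not cover $O_2$, $\sigma_2$ does not cover $O_1$, and a path in $q$ outside $K$ leads from $\vars(O_1)$ to $\vars(O_2)$.
\item[(C2)] Some atom $F$ with $\key(F)\not\subseteq K$ attacks a hot target to which it has no link.
\item[(P1)] Some link $N\to O$ with $O$ hot has $\key(N)\not\subseteq\cl(\vars(O))$.
\item[(P2)] There are links $\sigma,\sigma'\colon N\to O$ with $\vars(O)\not\subseteq\cl(X)$, where $X$ is the set of variables that $N$ has at the positions $\pos(\sigma)\cap\pos(\sigma')$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $(q,\Sigma)$ be a normal pair.
\begin{enumerate}
\item If the attack graph of $q$ is acyclic and no link interferes, then $\cert{q,\Sigma}$ is in $\FO$, and a rewriting can be constructed. The problem is $\LS$-hard if the attack graph is cyclic, and $\NL$-hard if some link interferes.
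\item If $(q,\Sigma)$ is unmixed, then the first applicable line below gives the complexity of $\cert{q,\Sigma}$:
\begin{center}
\begin{tabular}{ll}
\toprule
the attack graph has a strong cycle, or (C1) or (C2) holds & $\coNP$-complete\\
(P1) or (P2) holds & $\PT$-complete\\
some link interferes & $\NL$-complete\\
the attack graph is cyclic & $\LS$-complete\\
otherwise & in $\FO$\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} combines Proposition~\ref{prop:sol} with Lemmas~\ref{lem:l}--\ref{lem:upper} below. A normal form is computable and all the conditions are decidable. Theorem~\ref{thm:intro} therefore follows from Theorems~\ref{thm:nf} and~\ref{thm:main} and the next example.

\begin{example}
In the table, $c$ is a constant. The fourth line was known~\cite{HW22}. The last two lines have mixed links.
\begin{center}\small
\begin{tabular}{lll}
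\toprule
Atoms & Links & Complexity\\
\midrule
$N(\ul{x},y),O(\ul{y}),U(\ul{y})$ & $N[2]\to O$ & in $\FO$\\
$N(\ul{x},y),R(\ul{y},x),O(\ul{y})$ & none & $\LS$-complete\\
$N(\ul{x},y),R(\ul{y},x),O(\ul{y})$ & $N[2]\to O$ & $\NL$-complete\\
$N(\ul{x},c,y),O(\ul{y})$ & $N[3]\to O$ & $\PT$-complete, by (P1)\\
$N(\ul{x},x,x),O(\ul{x})$ & $N[2]\to O$, $N[3]\to O$ & $\PT$-complete, by (P2)\\
$N(\ul{x},c,y,z),O(\ul{y}),U(\ul{z})$ & $N[3]\to O$, $N[4]\to U$ & $\coNP$-complete, by (C1)\\
$R(\ul{z},x),N(\ul{x},c,y),O(\ul{y})$ & $N[3]\to O$ & $\coNP$-complete, by (C2)\\
$N(\ul{x},c,y),O(\ul{x,y})$ & $N[1,3]\to O$ & in $\FO$\\
$N(\ul{x,z},c,y),O(\ul{x,y})$ & $N[1,4]\to O$ & $\NL$-hard\\
\bottomrule
\end{tabular}
\end{center}
The seventh line is the normal form of the example in the introduction.
\end{example}

\section{$\LS$-Hardness and $\NL$-Hardness}\label{sec:nl}

The first lower bound is known. Its proof in~\cite[Appendix~C]{HW22} explicitly allows composite foreign keys.

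\begin{lemma}[{\cite[Section~6]{HW22}}]\label{lem:l}
If $\fk$ is about $q$ and the attack graph of $q$ is cyclic, then $\cert{q,\fk}$ is $\LS$-hard.
\end{lemma}

\begin{lemma}\label{lem:nl}
If a link of a normal pair $(q,\Sigma)$ interferes, then $\cert{q,\Sigma}$ is $\NL$-hard.
\end{lemma}

An interfering link provides an \emph{escape}: a fact that blocks one embedding, occurs in no embedding itself, and requires the missing fact of a second embedding. We represent the vertices of an acyclic graph by embeddings and its edges by escapes. A solution then has to follow a path to the one vertex that needs no blocking. See Appendix~\ref{app:nl}.

\section{$\PT$-Hardness and $\coNP$-Hardness}\label{sec:hard}

\begin{lemma}\label{lem:p}
If an unmixed normal pair $(q,\Sigma)$ satisfies (P1) or (P2), then $\cert{q,\Sigma}$ is $\PT$-hard.
\end{lemma}

\begin{lemma}\label{lem:conp}
Let $(q,\Sigma)$ be an unmixed normal pair. If the attack graph has a strong cycle, or (C1) or (C2) holds, then $\cert{q,\Sigma}$ is $\coNP$-hard.
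\end{lemma}

A block with several escapes expresses a disjunction of insertions. Conditions (P1) and (P2) add conjunction. Under (P1), one insertion can force choices in several blocks. Under (P2), one choice can force two unrelated insertions. Conditions (C1) and (C2) provide two insertions that are harmless separately but not together, which expresses negation. The reductions are in Appendix~\ref{app:hard}.

\section{First-Order Rewritability}\label{sec:fo}

\begin{lemma}\label{lem:fo}
Let $(q,\Sigma)$ be a normal pair with an acyclic attack graph and no interfering link. Then $\cert{q,\Sigma}$ is in $\FO$, and a rewriting can be constructed.
\end{lemma}

Under these hypotheses every source attacks its targets. Two sources of one target would attack each other, so each target has a single source. We can then remove the targets of a source, after deleting the blocks of that source in which every fact requires an insertion. Eventually no link is left, and Theorem~\ref{thm:kw} applies. See Appendix~\ref{app:fo}.

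\section{Membership in $\LS$, $\NL$, and $\PT$}\label{sec:upper}

\begin{lemma}\label{lem:upper}
Let $(q,\Sigma)$ be an unmixed normal pair. Suppose that the attack graph has no strong cycle and that (C1) and (C2) fail. Then $\cert{q,\Sigma}$ is in $\PT$. It is in $\NL$ if (P1) and (P2) fail as well, and it is in $\LS$ if no link interferes.
\end{lemma}

After preprocessing, the targets form a chain under covering, with a greatest target $T$. The $T$-fact of an embedding, which we call its \emph{token}, determines the insertions that the embedding needs. The polynomial-time algorithm keeps a set of permitted tokens. Using $\cert{q}$ as a subroutine, it either establishes that a solution exists or finds a minimal set of tokens that makes $q$ certain. The main step is to show that \emph{every} token in such a minimal set can be discarded, so that no branching is needed. When (P1) and (P2) fail, this iteration can be replaced by reachability in a graph on the tokens. The proof is in Appendix~\ref{app:upper}.

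\section{Discussion}\label{sec:disc}

For self-join-free conjunctive queries and foreign keys about the query, we have located the $\FO$ boundary. We have also classified the complexity completely when no foreign key is mixed, and more generally whenever a normal form is unmixed. Two directions remain open.
\begin{itemize}
\item For mixed links, we do not know whether the same five classes suffice. The sets $K_\sigma$ may then differ between links. Moreover, two non-interfering links from different sources may share a target without creating a strong cycle. This happens for $\{R(\ul{x},y),S(\ul{y},x),O(\ul{x,y})\}$ with $R[1,2]\to O$ and $S[2,1]\to O$. The proof of Lemma~\ref{lem:upper} handles neither situation.
\item We use throughout that the image of an embedding is conflict-free and satisfies the foreign keys. Our results therefore do not cover self-joins, or foreign keys that are not about the query.
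\end{itemize}

\appendix

\section{Helping Notions and Lemmas}\label{app:help}

We use two observations about valuations $\theta,\mu$ and a subquery $p$ without further comment. If $\theta$ and $\mu$ agree on $X$ and $\theta(p)\cup\mu(p)$ is conflict-free, then they agree on $\cl_p(X)$. Conversely, if the set of variables on which they agree is closed under $p$, then $\theta(p)\cup\mu(p)$ is conflict-free.

\begin{lemma}[\cite{KW17}]\label{lem:swap}
Let $\theta$ embed $q$ into a conflict-free database $\rep$. Obtain $\rep'$ from $\rep$ by replacing $\theta(F)$ with a fact $B$ that conflicts with it. For every embedding $\mu$ into $\rep'$, some embedding into $\rep$ agrees with $\mu$ on all variables that $F$ does not attack.
\end{lemma}
\begin{proof}
If $\mu(F)\ne B$, take $\mu$. Otherwise $\theta$ and $\mu$ agree on $\key(F)$, hence on $F^+$. Let $\gamma$ follow $\theta$ on the variables attacked by $F$, and $\mu$ elsewhere. If $G=F$ or $G$ contains an attacked variable, then each variable of $G$ is attacked or in $F^+$, so $\gamma(G)=\theta(G)$. For all other atoms, $\gamma(G)=\mu(G)\in\rep$.
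\end{proof}

Foreign keys are inclusion dependencies, so the following result applies to them.

\begin{theorem}[{\cite{R11}; see also \cite[Proposition~1.1]{BGO14}}]\label{thm:rosati}
Fix a finite set of inclusion dependencies, a database $\sel$, and a finite union $Q$ of Boolean conjunctive queries. If some possibly infinite superset of $\sel$ satisfies the dependencies and falsifies $Q$, then some finite superset does.
\end{theorem}

Constants in $Q$ cause no difficulty, since each can be marked by a new unary relation.

Let $\fk$ be about $q$. A foreign key $R[j_1,\dots,j_k]\to S$ and an $R$-fact with entries $\vec a$ at $j_1,\dots,j_k$ \emph{generate} the fact
\[
S(\ul{\vec a},f_{S,k+1}(\vec a),\dots,f_{S,n}(\vec a)).
\]
The terms $f_{S,j}(\vec a)$ are new values, called \emph{nulls}. The \emph{depth} of a value is its nesting depth as a term. For a selection $\sel$, let $\ch(\sel)$ be the closure of $\sel$ under generation, which may be infinite. Let $\db|\sel$ be the set of facts of $\db$ that conflict with no fact of $\sel$. We call $\sel$ a \emph{solution} if $\db|\sel\cup\ch(\sel)\not\models q$. For a set $\Sigma$ of links we have $\ch(\sel)=\sel\cup\Sigma(\sel)$, so this agrees with Section~\ref{sec:links}. The next lemma therefore proves Proposition~\ref{prop:sol}.

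\begin{lemma}\label{lem:chase}
A database $\db$ is a no-instance of $\cert{q,\fk}$ if and only if it has a solution.
\end{lemma}
\begin{proof}
Let $\sel$ be a solution. As a property of a set $D$ of facts, ``$\db|\sel\cup D\models q$'' is a finite union of conjunctive queries, with one disjunct for each embedding of a subquery into $\db|\sel$. It is false for $D=\ch(\sel)$. By Theorem~\ref{thm:rosati}, it is false for some finite $D\supseteq\sel$ that satisfies $\fk$. Keep one fact from each block of $D$, including all facts of $\sel$. The result $\rep_0$ is conflict-free and satisfies $\fk$. Choose a repair $\rep$ whose symmetric difference with $\db$ is included in that of $\rep_0$. Then $\sel\subseteq\rep\subseteq\db\cup D$. Since $\rep$ is conflict-free, $\rep\subseteq\db|\sel\cup D$, and so $\rep\not\models q$.

Conversely, let a repair $\rep$ falsify $q$, and let $\sel$ consist of the proper facts of $\rep\cap\db$. There is a homomorphism $h$ from $\ch(\sel)$ to $\rep$ that fixes all constants: inductively, send the generated $S$-fact with key $\vec a$ to the unique $S$-fact of $\rep$ with key $h(\vec a)$. If $\sel$ is not a solution, composing with $h$ gives an embedding $\mu$ into $\db|\sel\cup\rep$. Add $\mu(q)$ to $\rep$ and delete the facts of $\rep$ that conflict with it. The result is conflict-free. It satisfies $\fk$, because $\rep$ and $\mu(q)$ do and no key value is lost. At least one fact is added, and all added facts are in $\db|\sel$. Hence the deleted facts are not in $\sel$, and so not in $\db$. The symmetric difference with $\db$ has become strictly smaller, a contradiction.
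\end{proof}

For the rest of this section, $\Sigma$ is a set of links. A solution $\sel$ remains a solution if we add a proper fact $A\in\db|\sel$ with $\Sigma(A)\subseteq\db\cup\Sigma(\sel)$. We call this a \emph{free addition}.

\begin{lemma}\label{lem:tight}
Let $N\in q$ be proper. If $\db$ has a solution, then it has a solution $\sel$ such that for every $N$-fact $B\in\sel$ there is an embedding $\theta_B$ into $\db\cup\Sigma(\sel)$ with the following properties.
\begin{enumerate}
\item $\theta_B(N)$ conflicts with $B$, and $\theta_B(F)\in\sel$ for every proper $F\neq N$.
\item If a valuation $\mu$ is not blocked by $\sel$ and agrees with $\theta_B$ on $X$, then they agree on $\cl_{q\setminus\{N\}}(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a solution with an inclusion-minimal set of $N$-facts, and let $\sel$ be maximal among the solutions with exactly these $N$-facts. For an $N$-fact $B\in\sel$, the selection $\sel\setminus\{B\}$ fails to block some embedding $\theta_B$ into $\db\cup\Sigma(\sel\setminus\{B\})$. As $\sel$ blocks it, $\theta_B(N)$ conflicts with $B$. For proper $F\ne N$ we have $\Sigma(\theta_B(F))\subseteq\theta_B(q)$, so adding $\theta_B(F)$ is free. By maximality, $\theta_B(F)\in\sel$. The second property follows from the first.
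\end{proof}

\section{Proofs for Section~\ref{sec:links}}

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
The result of Definition~\ref{def:nf} is clearly normal. A composed foreign key uses a subset of the positions of the first one, so no mixed foreign key is created from unmixed ones. We show that each step preserves the problem.

\paragraph{Step 1.} A composed foreign key is about the query and is implied by the given ones. Thus the repairs do not change. Closure under composition has the following consequence.
\begin{itemize}
\item[$(*)$] Let $A_0\in\sel,A_1,\dots,A_m$ be a shortest sequence of generation steps leading to $A_m$. For $1\le i<m$, the key of $A_{i+1}$ contains a non-key entry of $A_i$.
\end{itemize}
Indeed, otherwise the step from $A_i$ uses only key positions, and composition lets us skip $A_i$. In particular, only the last fact of such a sequence can be all-key.

\paragraph{Step 2.} Let $q$ denote the current query, and let collapsing $S$ give $q'$, with shortened atom $S'$. Let $Y$ be the set of non-key variables of $S$, and let $p$ consist of $S$ and the deleted atoms. All variables of $p$ occur in $S$. No remaining atom has a variable of $Y$ in its key, so the remaining foreign keys from $S$ use only key positions. The remaining foreign keys are thus about $q'$ and closed under composition.

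Obtain $\db'$ from $\db$ by replacing the facts over $p$ with the facts $\nu(S')$, where $\nu$ ranges over the embeddings of $p$ into $\db$. We claim that $\db$ has a solution if and only if $\db'$ does.

First, any $S$-fact $A$ can be removed from a solution $\sel$ for $\db$. Otherwise some $\theta$ embeds $q$ into $\db|(\sel\setminus\{A\})\cup\ch(\sel)$, and $\theta(S)$ must conflict with $A$. Redefine $\theta$ on $Y$ so that $\theta(S)=A$. The other atoms of $p$ are then mapped to facts generated by $A$. This embeds $q$ into $\db|\sel\cup\ch(\sel)$, which is impossible.

It remains to compare the two problems on a selection $\sel$ without facts over $p$. Write $\ch'$ for the closure after the collapse. By $(*)$, $\ch'(\sel)$ arises from $\ch(\sel)$ by dropping the deleted relations and shortening the $S$-facts. Also by $(*)$, a fact of $\ch(\sel)$ over a deleted atom is generated by a proper fact. That fact is an $S$-fact, since no other proper atom contains a variable of $Y$. So all facts of $\ch(\sel)$ over $p$ have nulls at the positions of $Y$. An embedding of $p$ into $\db\cup\ch(\sel)$ therefore either lies within $\db$ or maps $S$ into $\ch(\sel)$. In both cases it maps $S'$ into $\db'\cup\ch'(\sel)$. Conversely, every embedding of $S'$ into $\db'\cup\ch'(\sel)$ extends to $p$, either by the definition of $\db'$ or by sending $Y$ to the nulls of the generated $S$-fact. Since $Y$ occurs only in $p$, the claim follows.

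The map $\db\mapsto\db'$ is first-order. For the reverse reduction, discard the $S'$-facts that are not of the form $\nu(S')$; they occur in no embedding and in no selection. Replace every other fact $\nu(S')$ with $\nu(p)$, where $\nu$ sends $Y$ to a fixed constant. Applying $\db\mapsto\db'$ undoes this replacement, so the reverse reduction is correct too.

\paragraph{Step 3.} Now no atom is collapsible. We claim that no embedding $\theta$ into $\db\cup\ch(\sel)$ uses a null. Otherwise let $\theta(y)=f_{S,j}(\vec a)$ have maximum depth. Foreign keys about $q$ copy values only between positions at which $q$ has the same term. Hence $y$ is the term at position $j$ of $S$. A null occurs at a non-key position of only one fact, so $\theta(S)$ is the generated fact with key $\vec a$. Its non-key entries are distinct nulls of maximum depth, all deeper than its key entries. Thus every non-key position of $S$ holds a variable that occurs once in $S$.

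Let $T\ne S$ contain such a variable $y'$. Then $\theta(T)$ is a generated fact with $\theta(y')$ in its key. A non-key entry of $\theta(T)$ would be deeper, so $T$ is all-key. Since $\theta(T)$ has a null in its key, $(*)$ shows that it is generated from a generated fact $A$ and contains a non-key entry of $A$. The value $\theta(y')$ is also an entry of $A$, and by maximality of its depth it is a non-key entry. So $A=\theta(S)$, and there is a foreign key from $S$ to $T$. Hence $S$ is collapsible, a contradiction.

By $(*)$, a generated fact without nulls is all-key and is generated directly from a fact of $\sel$, hence by a link. Deleting all other foreign keys therefore does not change the solutions.

\paragraph{Step 4.} Let $\sigma\colon N\to O$ be idle in a set $\Sigma$ of links, and put $\Sigma'=\Sigma\setminus\{\sigma\}$. A solution for $\Sigma$ is one for $\Sigma'$. Conversely, let $\sel$ be a solution for $\Sigma'$ as in Lemma~\ref{lem:tight}. Suppose that it fails to block an embedding $\mu$ into $\db\cup\Sigma(\sel)$. Then $\mu(O)=\sigma(B)\notin\db\cup\Sigma'(\sel)$ for some $B\in\sel$. As $B$ has the key of $\theta_B(N)$, the valuations $\mu$ and $\theta_B$ agree on $X_\sigma$. By idleness they agree on $\vars(O)$. So $\mu(O)=\theta_B(O)\in\db\cup\Sigma'(\sel)$, a contradiction.
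\end{proof}

\section{Proofs for Section~\ref{sec:nl}}\label{app:nl}

The reductions in this section and the next share some notation. Fix a closed set $K$. Each reduction uses a family of valuations that send every variable $x$ to a new constant $(x,\lambda)$. We call $\lambda$ the \emph{label}. Variables in $K$ always have the label $\star$, and other variables never do. The labels other than $\star$ are partitioned into \emph{groups}, and each valuation uses labels from one group only. Unless we define it otherwise, $\theta_w$ gives the label $w$ to all variables outside $K$. A fact is \emph{regular} if it belongs to $\theta(q)$ for some $\theta$ in the family. Links map regular facts to regular facts.

Let $\sigma\colon N\to O$ interfere, with $K_\sigma=K$. Since $\vars(O)\not\subseteq K$, also $\key(N)\not\subseteq K$. For $\theta,\theta'$ from different groups, the \emph{escape} $e_\sigma(\theta,\theta')$ is the $N$-fact that agrees with $\theta(N)$ on the key positions, agrees with $\theta'(N)$ on $\pos(\sigma)$, and has a fresh constant at each remaining position. It is well defined because $X_\sigma\subseteq K$. It conflicts with $\theta(N)$, and $\sigma$ maps it to $\theta'(O)$.

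\begin{lemma}\label{lem:escape}
Let $\db$ consist of regular facts and escapes. Assume that for each escape $e_\sigma(\theta,\theta')\in\db$, with source $N$, every fact of $\db\cup\Sigma(\db)$ over $q^N$ that has a label from the group of $\theta$ is regular. Then all embeddings into $\db\cup\Sigma(\db)$ use only regular facts. The assumption holds whenever all escapes have the same source.
\end{lemma}
\begin{proof}
Suppose that an embedding $\mu$ has $\mu(N)=e=e_\sigma(\theta,\theta')$. Under (I1), the entry of $e$ at the position in question is fresh. It is not a constant of $q$, occurs once in $e$, and occurs in no fact over $q^N$. This is a contradiction. Under (I2), take the path from $x\in\key(N)$ to $y\in\vars(O)$. We have $\mu(x)=\theta(x)$. By the assumption and induction along the path, the label of $\mu(y)$ is in the group of $\theta$. But $\mu(y)=\theta'(y)$, again a contradiction.

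So $\mu$ maps all atoms that are not targets to regular facts. The images of the targets are obtained from these by links, and are regular too. The last assertion holds because $q^N$ contains neither $N$ nor its targets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nl}]
Let $\sigma\colon N\to O$ interfere, and put $K=K_\sigma$. Take a directed acyclic graph with distinct vertices $u_0$ and $t$. Every vertex is a label and forms its own group. Let $\db$ contain $\theta_{u_0}(O)$, the sets $\theta_u(q\setminus\{O\})$ for $u\ne t$, and the escapes $e_\sigma(\theta_u,\theta_v)$ for all edges $(u,v)$. Regular facts do not conflict, since $K$ is closed. Thus $\theta_u$ can be blocked only by an escape for an edge leaving $u$.

Let $\sel$ be a solution. If $u\ne t$ and $\theta_u(O)\in\db\cup\Sigma(\sel)$, then $\sel$ blocks $\theta_u$, so $\theta_v(O)\in\Sigma(\sel)$ for a successor $v$ of $u$. Starting at $u_0$, we must reach $t$, as the graph is acyclic.

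Conversely, select the escapes along a path from $u_0$ to $t$. By Lemma~\ref{lem:escape}, an embedding $\mu$ into $\db\cup\Sigma(\sel)$ has $\mu(N)=\theta_u(N)$ for some $u\ne t$. Then $\mu(O)$ contains the label $u$. It equals $\theta_{u_0}(O)$ or takes its entries from a selected escape. So $u$ is on the path, and $\mu$ is blocked.

This is a first-order reduction from reachability in acyclic graphs to the complement of our problem. The lemma follows because $\NL$ is closed under complement~\cite{I99}.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

Here $(q,\Sigma)$ is unmixed and $K=\cl(\emptyset)$. Links use only non-key positions. Hence the regular facts in $\Sigma(e_\sigma(\theta,\theta'))$ are exactly the facts $\theta'(O')$ with $O'$ covered by $\sigma$.

\begin{proof}[Proof of Lemma~\ref{lem:p}]
We reduce from the monotone circuit value problem~\cite{G77}. A gate is a true input, an AND gate with two inputs, or an OR gate with any number of inputs. False inputs are OR gates without inputs. Let $o$ be the output gate. In each case we build, in logarithmic space, a database that has a solution if and only if $o$ is true.

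For (P1), we describe the circuit by \emph{rules}. An OR gate $u$ gives one rule with head $u$, whose body is its set of inputs. An AND gate $u$ gives, for each input $v$, a rule with head $u$ and body $\{v\}$. Write $h(C)$ for the head of rule $C$. Call a set $S$ of gates \emph{supported} if the body of every rule with head in $S$ meets $S$. Then $o$ is true if and only if it lies in a supported set.

\paragraph{(P1) holds for an interfering link $\sigma\colon N\to O$.}
Put $Z=\cl(\vars(O))$. For a rule $C$, let $\theta_C$ have label $h(C)$ on $Z\setminus K$ and label $C$ outside $Z$. A gate and its rules form a group. Note that $\theta_C(O)=\theta_{h(C)}(O)$. Let $\db$ contain $\theta_o(O)$, all sets $\theta_C(q\setminus\{O\})$, and the escapes $e_\sigma(\theta_C,\theta_v)$ for $v$ in the body of $C$. Regular facts do not conflict, as $K$ and $Z$ are closed. Since $\key(N)\not\subseteq Z$, the valuation $\theta_C$ can be blocked only by its own escapes.

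If $\sel$ is a solution, it follows that $\{u:\theta_u(O)\in\db\cup\Sigma(\sel)\}$ is supported, and it contains $o$. Conversely, let $S\ni o$ be supported. For each rule with head in $S$, select an escape to a gate in $S$. By Lemma~\ref{lem:escape}, an embedding into $\db\cup\Sigma(\sel)$ maps $N$ to some $\theta_C(N)$, hence $O$ to $\theta_{h(C)}(O)$. So $h(C)\in S$, and the embedding is blocked.

\paragraph{(P1) holds for a non-interfering link $\tau\colon N\to O$.}
As $O$ is hot, some link $\sigma\colon N'\to O$ interferes, and $\vars(O)\not\subseteq K$. So (I1) and (I2) fail for $\tau$. By the failure of (I1), no term of $O$ occurs at a non-key position of $N$ outside $\pos(\tau)$. All links from $N$ to $O$ thus have the same set of positions, and none interferes. Hence $N'\ne N$.

Let $W$ be the set of variables reachable from $\vars(O)$ by paths in $q^N$ outside $K$. Then $\key(N)\cap W=\emptyset$ and $\vars(N')\subseteq K\cup W$. Neither $\key(N)$ nor $\key(N')$ is included in $K$. Both $K\cup W$ and the complement of $W$ are closed under $q^N$.

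For a rule $C$ and a gate $v$ in its body, let $\theta_C$ have label $h(C)$ on $W$, and let $\theta_{C,v}$ have label $(C,v)$ on $W$. Both have label $C$ outside $K\cup W$. These labels belong to the group of $h(C)$. Let $\db$ contain $\theta_o(O)$, all sets $\theta_C(q\setminus\{O\})$ and $\theta_{C,v}(q\setminus\{O\})$, and all escapes $e_\sigma(\theta_{C,v},\theta_v)$. The only conflicts are among the $N$-facts of one rule, and between $\theta_{C,v}(N')$ and its escape.

Let $\sel$ be a solution with $\theta_{h(C)}(O)\in\db\cup\Sigma(\sel)$. To block $\theta_C$, it contains some $\theta_{C,v}(N)$. This requires $\theta_{C,v}(O)$, so $\sel$ must block $\theta_{C,v}$ by its escape, which requires $\theta_v(O)$. We obtain a supported set containing $o$, as before.

Conversely, let $S\ni o$ be supported. For each rule $C$ with head in $S$, choose $v\in S$ in its body, and select $\theta_{C,v}(N)$ and $e_\sigma(\theta_{C,v},\theta_v)$. An embedding $\mu$ into $\db\cup\Sigma(\sel)$ uses only regular facts. If $\mu(N)=\theta_C(N)$, then $\mu(O)$ shows that $h(C)\in S$, and $\mu$ is blocked at $N$. If $\mu(N)=\theta_{C,v}(N)$, then $\mu(O)$ shows that $v$ was chosen for $C$. Then $\mu(N')=\theta_{C,v}(N')$, and $\mu$ is blocked at $N'$.

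\paragraph{(P2) holds.}
Put $Z=\cl(X)$ and fix $y\in\vars(O)\setminus Z$. Then $\key(N)\not\subseteq Z$. The variable $y$ occurs in $N$ at a position in $\pos(\sigma)\setminus\pos(\sigma')$ and at a position in $\pos(\sigma')\setminus\pos(\sigma)$. In particular, $\sigma$ interferes by (I1).

For an AND gate $u$ with inputs $v_1,v_2$, and for $i\in\{1,2\}$, let $\theta_{u,i}$ have label $(u,0)$ on $Z\setminus K$ and label $(u,i)$ outside $Z$. These labels belong to the group of $u$. Let $d_u$ be the $N$-fact that agrees with $\theta_u(N)$ on the key, with $\theta_{u,1}(N)$ on $\pos(\sigma)$, and with $\theta_{u,2}(N)$ on $\pos(\sigma')$, and that is fresh elsewhere. It is well defined since $X\subseteq Z$. The database contains:
\begin{itemize}
\item $\theta_o(O)$, and $\theta_u(q\setminus\{O\})$ for every gate $u$ that is not a true input;
\item $e_\sigma(\theta_u,\theta_v)$ for every OR gate $u$ and each of its inputs $v$;
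\item $d_u$, $\theta_{u,i}(q\setminus\{O\})$, and $e_\sigma(\theta_{u,i},\theta_{v_i})$ for every AND gate $u$ and $i\in\{1,2\}$.
\end{itemize}
Regular facts do not conflict, and distinct valuations give $N$ distinct key values. No embedding uses an escape or a fact $d_u$, because these facts have different entries at the two positions of $y$.

Let $\sel$ be a solution with $\theta_u(O)\in\db\cup\Sigma(\sel)$. If $u$ is an OR gate, then $\sel$ contains an escape to one of its inputs. If $u$ is an AND gate, then $\sel$ contains $d_u$, and hence the escapes to both inputs. By induction along the circuit, $u$ is true. So $o$ is true.

Conversely, let $o$ be true. For each true OR gate, select an escape to a true input. For each true AND gate $u$, select $d_u$ and both escapes. An embedding into $\db\cup\Sigma(\sel)$ maps $N$ to some $\theta_u(N)$ or $\theta_{u,i}(N)$. The label of $y$ in its $O$-fact shows that $u$ is true, so the embedding is blocked.
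\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conp}]
We treat the three hypotheses in turn.

\paragraph{Strong cycle.}
We reduce from $\cert{q}$ by purification~\cite{W13}. While some fact $A$ occurs in no embedding, delete its block. This preserves the answer to $\cert{q}$: a falsifying key-repair restricts to the smaller database, and one of the smaller database extends by $A$. At the end every fact occurs in an embedding, so $\Sigma(\db)\subseteq\db$. Such a database has a solution exactly if it has a falsifying key-repair. Theorem~\ref{thm:kw} gives the result.

\paragraph{(C1) holds.}
We reduce from satisfiability of CNF formulas in which each clause is entirely positive or entirely negative~\cite{GJ79}. Each clause $C$ and each propositional variable $v$ is a label and forms its own group. Let $\db$ contain all sets $\theta_C(q)$ and $\theta_v(q\setminus\{O_1,O_2\})$. For each $v$ occurring in $C$, add $e_{\sigma_1}(\theta_C,\theta_v)$ if $C$ is positive, and $e_{\sigma_2}(\theta_C,\theta_v)$ if $C$ is negative. The only irregular facts of $\db\cup\Sigma(\db)$ with label $C$ are the escapes of $C$ itself. So Lemma~\ref{lem:escape} applies.

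A solution contains an escape of each clause. It cannot block any $\theta_v$, so it does not require both $\theta_v(O_1)$ and $\theta_v(O_2)$. Making $v$ true exactly when $\theta_v(O_1)\in\Sigma(\sel)$ therefore satisfies the formula.

Conversely, given a satisfying assignment, select for each clause the escape of one true literal. By the path in (C1), an embedding into $\db\cup\Sigma(\sel)$ uses a single label on the variables of $O_1,O_2,N_1,N_2$ outside $K$. If this label is a clause, the embedding is blocked. It cannot be a variable $v$. Indeed, neither link covers the target of the other, so $\theta_v(O_1)$ is available only if $v$ is true, and $\theta_v(O_2)$ only if $v$ is false.

\paragraph{(C2) holds.}
Let $\sigma\colon N\to O$ interfere, where $F$ attacks $O$ and has no link to it. Fix a path outside $F^+$ from $\vars(F)$ to some $y\in\vars(O)$. Since $\key(F)\not\subseteq K$, we have $K\subseteq F^+$. We reduce from CNF satisfiability. For each propositional variable $v$ and literal $\ell\in\{v^+,v^-\}$, let $\theta_\ell$ have label $v$ on $F^+\setminus K$ and label $\ell$ outside $F^+$. The labels $v,v^+,v^-$ form a group, and each clause forms its own group. Let $\db$ contain all sets $\theta_C(q)$ and $\theta_\ell(q\setminus\{O\})$, and the escapes $e_\sigma(\theta_C,\theta_\ell)$ for $\ell\in C$. The conflicts between regular facts are exactly those between $\theta_{v^+}(F)$ and $\theta_{v^-}(F)$.

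A solution contains an escape of each clause $C$, and so requires $\theta_\ell(O)$ for some $\ell\in C$. It cannot do so for two opposite literals, since blocking both valuations would take two conflicting $F$-facts. So the formula is satisfiable.

Conversely, given a satisfying assignment, select for each clause an escape to a true literal, and select $\theta_\ell(F)$ for every false literal $\ell$. The latter facts require no $O$-fact. By Lemma~\ref{lem:escape}, an embedding $\mu$ into $\db\cup\Sigma(\sel)$ uses only regular facts. So $\mu(O)$ is some $\theta_C(O)$, or some $\theta_\ell(O)$ with $\ell$ true. In the first case $\mu(N)=\theta_C(N)$. In the second, the label $\ell$ propagates from $y$ along the fixed path, and $\mu(F)=\theta_\ell(F)$. In both cases $\mu$ is blocked.
\end{proof}

\section{Proofs for Section~\ref{sec:fo}}\label{app:fo}

The \emph{mirror} of a proper atom $N$ is a new all-key atom $N^*$ with the same terms. The \emph{mirror link} $N\to N^*$ copies all positions in order. We write $B^*$ for the copy of an $N$-fact $B$.

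\begin{lemma}\label{lem:mirror}
Let $(q,\Sigma)$ be normal. Let $\mathcal C$ be a set of targets such that every link into $\mathcal C$ has source $N$ and does not interfere. Let $\Sigma_0$ consist of the other links.
\begin{enumerate}
\item $\cert{q,\Sigma}$ has a first-order reduction to $\cert{q',\Sigma'}$, where $q'=(q\setminus\mathcal C)\cup\{N^*\}$ and $\Sigma'$ is $\Sigma_0$ together with the mirror link.
\item If $\mathcal C$ contains all targets of $N$, it also has a first-order reduction to $\cert{q\setminus\mathcal C,\Sigma_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Obtain $\db'$ from $\db$ by replacing the facts over $\mathcal C$ with the copies $B^*$ of those $N$-facts $B\in\db$ for which $\sigma(B)\in\db$ for every link $\sigma$ into $\mathcal C$. For any selection $\sel$, an embedding of $q'$ into $\db'\cup\Sigma'(\sel)$ is also an embedding of $q$ into $\db\cup\Sigma(\sel)$. So a solution for $\db$ is one for $\db'$.

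Conversely, let $\sel$ be a solution for $\db'$ as in Lemma~\ref{lem:tight}. Suppose that it fails to block an embedding $\mu$ of $q$ into $\db\cup\Sigma(\sel)$. Then $\mu$ does not embed $q'$ into $\db'\cup\Sigma'(\sel)$. Hence $\mu(N)\notin\sel$, and $\mu(O)\notin\db$ for some $O\in\mathcal C$. Write $\mu(O)=\sigma(B)$ with $B\in\sel$, and put $\theta=\theta_B$. Since $\theta(N)\notin\sel$, we have $\theta(N^*)\in\db'$. So $\theta(O)\in\db$, and $\theta(O)\ne\mu(O)$.

The valuations $\mu$ and $\theta$ agree on $X_\sigma$, hence on $X'=\cl_{q\setminus\{N\}}(X_\sigma)$. If $\key(N)\subseteq X'$, then $\mu(N)$ has the key of $B$. As $\mu$ is not blocked, this gives $\mu(N)=B\in\sel$, which is false. So $\key(N)\not\subseteq X'$, and therefore $X'=K_\sigma$. From $\theta(O)\ne\mu(O)$ we get $\vars(O)\not\subseteq K_\sigma$. Thus (I1) and (I2) both fail for $\sigma$.

Let $W$ be the set of variables reachable from $\vars(O)$ by paths in $q^N$ outside $K_\sigma$. It is disjoint from $\key(N)$. Let $U$ be the set of terms at the non-key positions of $N$ outside $\pos(\sigma)$. These are variables that occur once in $N$ and not in $q^N$, so they are not in $W$. Define $\gamma$ to follow $\mu$ on $W$, the entries of $B$ on $U$, and $\theta$ elsewhere.

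Then $\gamma(N)=B$, because $\gamma$ agrees with $\theta$ on $\key(N)$ and with $\mu$ on $\vars(O)$. So $\gamma$ maps the targets of $N$ in $q'$ into $\Sigma'(B)$. For $G\in q^N$, the variables of $G$ outside $K_\sigma$ are all in $W$ or all outside $W$, so $\gamma(G)$ is $\mu(G)$ or $\theta(G)$. Both facts lie in $\db'\cup\Sigma'(\sel)$, and neither conflicts with $\sel$. Hence $\gamma$ is an embedding of $q'$ that $\sel$ does not block, a contradiction.

(2) Now the mirror link is the only link from $N$ in $\Sigma'$. Obtain $\db''$ from $\db'$ by deleting all $N^*$-facts, and all $N$-blocks that have no fact $B$ with $B^*\in\db'$. A solution $\sel$ for $\db''$ is one for $\db'$, since an embedding into $\db'\cup\Sigma'(\sel)$ must map $N$ into a surviving block. Conversely, by free additions we can make a solution for $\db'$ meet every surviving $N$-block. Its restriction to $\db''$ is then a solution. Indeed, an unblocked embedding would map $N$ to a selected fact, and would therefore be an unblocked embedding of $q'$.
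\end{proof}

Both reductions only add or delete all-key atoms whose variables occur in $N$. So they change neither closures, nor attacks between the other atoms, nor whether a link in $\Sigma_0$ is idle or interferes.

\begin{proof}[Proof of Lemma~\ref{lem:fo}]
We first show that every link $\sigma\colon N\to O$ has $\vars(O)\not\subseteq N^+$. Suppose otherwise, and put $X'=\cl_{q\setminus\{N\}}(X_\sigma)$. Since $\sigma$ is not idle, there is $y\in\vars(O)\setminus X'$. As $y\in N^+$, we get $\key(N)\not\subseteq X'$, and so $X'=K_\sigma$. Consider the computation of $N^+$ from $\key(N)$. Whenever it adds a variable outside $K_\sigma$, it uses a proper atom other than $N$. The key of that atom contains an earlier variable outside $K_\sigma$, because $K_\sigma$ is closed. Tracing back from $y$ gives a path as in (I2). So $\sigma$ interferes, a contradiction.

Thus every source attacks a variable of each of its targets. Two distinct sources of one target would attack each other, so every target has only one source. Apply Lemma~\ref{lem:mirror}(2) to the sources one after another. We arrive at a query with an acyclic attack graph and no links. Its rewriting from Theorem~\ref{thm:kw}, composed with the reductions, is the desired rewriting.
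\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Chained Pairs Are in $\PT$}

Let $\Sigma$ be a non-empty set of links, which may include a mirror link. For targets $O,O'$, write $O\succeq O'$ if every link into $O$ covers $O'$. This relation is reflexive and transitive. If $O\succeq O'$, then $\vars(O')\subseteq\vars(O)$, and for all valuations $\theta$ and facts $B$,
\begin{equation}\label{eq:cover}
\theta(O)\in\Sigma(B)\quad\text{implies}\quad\theta(O')\in\Sigma(B).
\end{equation}
Call $(q,\Sigma)$ \emph{chained} if the attack graph has no strong cycle, any two targets are comparable under $\succeq$, and there is a greatest target $T$ such that every atom that attacks $T$ has a link to $T$.

Fix a chained pair and a database $\db$, and put $D=\db\cup\Sigma(\db)$. In this subsection and the next, all embeddings are embeddings into $D$. The \emph{token} of an embedding $\theta$ is $\theta(T)$. It determines $\theta(O)$ for every target $O$. The token is \emph{active} under a selection $\sel$ if $\theta(q)\subseteq\db\cup\Sigma(\sel)$, which does not depend on the choice of $\theta$.

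Let $V_0$ be the set of tokens active under $\emptyset$. For a proper fact $B$, let $V(B)$ consist of the tokens in $\Sigma(B)$ and the tokens outside $V_0$ that are active under $\{B\}$. By~\eqref{eq:cover}, all tokens in $V(B)$ are active under $\{B\}$. Put $V(\sel)=\bigcup_{B\in\sel}V(B)$. Then
\begin{equation}\label{eq:active}
\text{the set of tokens active under $\sel$ is }V_0\cup V(\sel).
\end{equation}
To see this, let $\theta(T)\notin V_0$ be active, and take a greatest target $O$ among those with $\theta(O)\notin\db$. Some $B\in\sel$ has $\theta(O)\in\Sigma(B)$. By~\eqref{eq:cover}, this one fact supplies all of $\theta(q)\setminus\db$.

For sets $M\subseteq J$ of tokens, obtain $D[J,M]$ from $D$ by deleting the proper facts $B$ with $V(B)\not\subseteq J$ and the $T$-facts outside $M$. Call a database \emph{certain} if it is a yes-instance of $\cert{q}$. This can be tested in $\LS$ by Theorem~\ref{thm:kw}. A \emph{core} of $J$ is an inclusion-minimal $M\subseteq J$ such that $D[J,M]$ is certain. Certainty is monotone in $M$, since $T$ is all-key. A core is non-empty. By minimality, for each $b$ in a core $M$, the database $D[J,M]$ has a \emph{$b$-repair}: a key-repair all of whose embeddings have token $b$.

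We use Lemma~\ref{lem:swap} in the following form.
\begin{itemize}
\item[(S)] Let $\theta$ be an embedding into a key-repair of $D[J,M]$, and replace $\theta(F)$ with a conflicting fact $B\in D[J,M]$. Every token of an embedding into the new key-repair is a token of an embedding into the old one, or belongs to $\Sigma(B)$.
\end{itemize}
If $F$ does not attack $T$, this is Lemma~\ref{lem:swap}. Otherwise $F$ has a link to $T$, so every embedding that uses $B$ has its token in $\Sigma(B)$.

\begin{lemma}\label{lem:core}
Let $J$ be a set of tokens.
\begin{enumerate}
\item If $V_0\subseteq J$ and $D[J,J]$ is not certain, then $\db$ has a solution.
\item Let $M$ be a core of $J$. Let $\sel$ be a selection and $I$ a set of tokens such that $V(\sel)\subseteq I\cap J$ and $\sel$ blocks every embedding with token in $I$. Then $M\cap I=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\sel$ consist of the proper facts of a key-repair of $D[J,J]$ that falsifies $q$. By~\eqref{eq:active}, all tokens active under $\sel$ are in $J$. Let $\theta$ embed $q$ into $\db\cup\Sigma(\sel)$. For proper $F$ we have $\Sigma(\theta(F))\subseteq\theta(q)$, so the tokens in $V(\theta(F))$ are active under $\sel$. Hence $\theta(q)\subseteq D[J,J]$. As $\theta(q)$ is not included in the key-repair, $\sel$ blocks $\theta$.

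(2) Suppose that $b\in M\cap I$. Consider the key-repairs of $D[J,M]$ all of whose embeddings have tokens in $I$. A $b$-repair is one of them. Choose one, $\rep$, that maximizes $|\rep\cap\sel|$. Since $D[J,M]$ is certain, there is an embedding $\theta$ into $\rep$. Some $B\in\sel$ conflicts with some $\theta(F)$, and $B\in D[J,M]$. Replace $\theta(F)$ with $B$. By (S) and $V(B)\subseteq I$, all tokens remain in $I$. The intersection with $\sel$ has grown, a contradiction.
\end{proof}

\begin{lemma}\label{lem:chainP}
If $(q,\Sigma)$ is chained, then $\cert{q,\Sigma}$ is in $\PT$.
\end{lemma}
\begin{proof}
Let $J$ initially contain all tokens, and repeat the following. If $V_0\not\subseteq J$, answer yes. Otherwise, if $D[J,J]$ is not certain, answer no. Otherwise compute a core $M$ of $J$ by trying to delete tokens from $M=J$ one at a time, and replace $J$ with $J\setminus M$. Cores are non-empty, so this takes polynomial time.

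The answer no is correct by Lemma~\ref{lem:core}(1). If $\sel$ is a solution, put $I=V_0\cup V(\sel)$. By~\eqref{eq:active} and Lemma~\ref{lem:core}(2), the inclusion $I\subseteq J$ is preserved in every round. So the algorithm does not answer yes.
\end{proof}

\subsection{Chained Pairs in $\NL$}

\begin{lemma}\label{lem:chainNL}
Let $(q,\Sigma)$ be chained. Suppose that every link $N\to O$ has $\key(N)\subseteq\cl(\vars(O))$ and that (P2) fails. Then $\cert{q,\Sigma}$ is in $\NL$.
\end{lemma}
\begin{proof}
Put $Y=\vars(T)$ and $Z=\cl(Y)$. By hypothesis, $\vars(N)\subseteq Z$ for every source $N$. Call $X\subseteq Y$ \emph{generating} if $\cl(X)=Z$. A source of $T$ has a link to every target $O$, so each set $\vars(O)$ is generating. View tokens as valuations over $Y$, and write $b\approx b'$ if they agree on some generating set.

We first observe:
\begin{equation}\label{eq:clique}
\text{if $\theta(q)$ and $\theta'(q)$ both meet $\Sigma(B)$, then $\theta(T)\approx\theta'(T)$.}
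\end{equation}
By~\eqref{eq:cover} and comparability, we may assume that $\theta(O)=\sigma(B)$ and $\theta'(O)=\sigma'(B)$ for the same target $O$. Then the two embeddings agree on the variables at $\pos(\sigma)\cap\pos(\sigma')$. These form a generating set because (P2) fails. In particular, any two tokens in $V(B)$ are related by $\approx$, and each is related to the token of any embedding that uses $B$.

Define a directed graph on the tokens. There is an edge from $b$ to $b'$ if
\begin{itemize}
\item[(E1)] $b\approx b'$; or
\item[(E2)] $b'\in V(B)$ for a fact $B$ that conflicts with a fact of some embedding with token $b$.
\end{itemize}
By a \emph{component} we mean a strongly connected component of this graph. If $J$ is a union of components, then~\eqref{eq:clique} shows that every embedding with token in $J$ lies in $D[J,J]$.

\begin{claim}\label{cl:closed}
Let $J$ be a union of components and $M$ a core of $J$. If an edge leads from $b\in M$ to $b'\in J$, then $b'\in M$.
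\end{claim}
\begin{proof}
Let $\theta$ be an embedding with $\theta(T)\approx b$, and suppose that $\theta(T)=b$ or $\theta(T)\notin M$. Its proper facts lie in $D[J,M]$. Choose a $b$-repair $\rep$ that maximizes $|\rep\cap\theta(q)|$. We show that every embedding $\mu$ into $\rep$ agrees with $\theta$ on $Z$. They agree on a generating set, so otherwise $\mu(F)$ conflicts with $\theta(F)$ for some $F$. Replace $\mu(F)$ with $\theta(F)$. By (S), the only possible new token is $\theta(T)$, which equals $b$ or is absent from $D[J,M]$. So we again have a $b$-repair, contradicting maximality.

For an edge of type (E1), suppose that $b'\notin M$, and apply this to an embedding $\theta$ with token $b'$. As $D[J,M]$ is certain, some $\mu$ exists. Since $Y\subseteq Z$, we get $b=b'$, a contradiction.

For an edge of type (E2), let $\theta$ have token $b$, and let $B$ conflict with $\theta(N)$, where $b'\in V(B)$. Then $N$ is a source, so $\vars(N)\subseteq Z$. By the first paragraph, there is a $b$-repair all of whose embeddings use $\theta(N)$. By~\eqref{eq:clique}, $V(B)\subseteq J$, so we may replace $\theta(N)$ with $B$. The new key-repair has an embedding, and that embedding must use $B$. Its token is in $M$ and is related to $b'$ by~\eqref{eq:clique}. The case (E1) now gives $b'\in M$.
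\end{proof}

Call a component $C$ \emph{safe} if $D[C,C]$ is not certain. Let $G$ be the set of tokens from which a safe component is reachable. We show that $\db$ has a solution if and only if $V_0\subseteq G$.

Suppose that $V_0\subseteq G$. By Lemma~\ref{lem:core}(1), it suffices to show that $D[G,G]$ is not certain. Otherwise $G$ has a core $M$. A path from $M$ to a safe component $C$ stays in $G$, so $M$ meets $C$ by Claim~\ref{cl:closed}. The proper facts of a falsifying key-repair of $D[C,C]$ form a selection $\sel$ with $V(\sel)\subseteq C$. It blocks every embedding with token in $C$, because these embeddings lie in $D[C,C]$. This contradicts Lemma~\ref{lem:core}(2) with $I=C$.

Conversely, let $\sel$ be a solution, let $I=V_0\cup V(\sel)$, and let $b\in V_0$. Among the components that meet $I$ and are reachable from $b$, choose $C$ so that no other one is reachable from $C$. Put $\sel'=\{B\in\sel:V(B)\subseteq C\}$. An embedding with token in $I\cap C$ is blocked by some $B\in\sel$. The tokens in $V(B)$ lie in $I$ and are successors of that token, so they lie in $C$. Thus $\sel'$ blocks all embeddings with token in $I\cap C$, and $V(\sel')\subseteq I\cap C$. If $C$ were not safe, it would have a core, which equals $C$ by Claim~\ref{cl:closed}. This contradicts Lemma~\ref{lem:core}(2) for $\sel'$ and $I\cap C$. So $C$ is safe and $b\in G$.

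The graph and $V_0$ are first-order definable from $\db$. With an oracle for reachability, each database $D[C,C]$ can be computed in logarithmic space, and its certainty is decidable in $\LS$. So $V_0\subseteq G$ is decidable in $\LS^{\NL}$, which equals $\NL$ because $\NL$ is closed under complement~\cite{I99}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\paragraph{Removing $K$.}
Suppose that a proper atom $F$ has only constants at its key positions. Let $\beta$ be the set of $F$-facts of $\db$ with that key value, and let $\Sigma_0$ consist of the links that do not come from $F$. We claim that $\db$ is a yes-instance if and only if $\db\models q$ and the following holds for every $B\in\beta$:
\begin{quote}
$B=\nu(F)$ for a valuation $\nu$ over $\vars(F)$, and $\db\cup\Sigma(B)$, without its $F$-facts, is a yes-instance of $\cert{\nu(q\setminus\{F\}),\Sigma_0}$.
\end{quote}
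If $\db\not\models q$, then $\emptyset$ is a solution. Otherwise a free addition makes any solution meet $\beta$, and its $F$-facts outside $\beta$ can be dropped. If $B\in\beta$ is not of the form $\nu(F)$, then $\{B\}$ is a solution. If $B=\nu(F)$, then a selection $\sel$ without $F$-facts solves the smaller problem exactly when $\sel\cup\{B\}$ solves the original one. This proves the claim.

To make the smaller query independent of $B$, fix a new constant $c_x$ for each $x\in\vars(F)$. In the database, exchange $\nu(x)$ and $c_x$ at the positions where $q$ has $x$. This preserves conflicts and commutes with the links. We have thus reduced the problem to a conjunction of logspace-computable instances of one fixed problem. The classes $\LS$, $\NL$, and $\PT$ are closed under such reductions.

Repeating this step replaces the variables of $K$ by constants and deletes the proper atoms with $\key(F)\subseteq K$. Links whose targets have lost all their variables are now idle, and we delete them by Step~4 of the proof of Theorem~\ref{thm:nf}. The other links are still not idle. Finally, split the query into its connected parts, where atoms are adjacent if they share a variable. Every link lies within one part. A database is a yes-instance if and only if it is one for every part: a solution for a part is a solution for the whole query, and unblocked embeddings of the parts combine.

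These operations preserve the hypotheses of the lemma. Closures, and the sets $F^+$ of the remaining proper atoms, lose exactly the variables of $K$. Paths outside $K$ are unchanged. Condition (I1) is unchanged for the remaining links, because a variable of $K$ already occurred in a proper atom of $q^N$. So we may assume that $q$ is connected, that $K=\emptyset$, and that every target and the key of every proper atom contain a variable.

\paragraph{Bridges.}
Call $N$ a \emph{bridge} if it is the source of a non-interfering link $\tau\colon N\to O$. Both (I1) and (I2) fail for $\tau$. Let $U$ be the set of variables at non-key positions of $N$, and let $W_N$ be the set of variables reachable from $U$ by paths in $q\setminus\{N\}$.

We claim that $W_N\cap\key(N)=\emptyset$. Otherwise take a shortest path in $q\setminus\{N\}$ from $\key(N)$ to $U$. It uses no target of $N$, since all variables of these targets are in $U$. So it is a path in $q^N$. If it ends in $\vars(O)$, then (I2) holds. If not, its last variable is at a non-key position outside $\pos(\tau)$ and also occurs in $\key(N)$ or in $q^N$, so (I1) holds. This proves the claim.

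The variables of any atom other than $N$ lie all inside or all outside $W_N$. Since every proper atom has a key variable, $W_N$ is closed under $q$, and its complement is closed under $q\setminus\{N\}$. In particular $N^+\cap W_N=\emptyset$, so $N$ attacks all variables of $W_N$. If an atom $G\ne N$ has a variable in $W_N$, then $N$ attacks $G$, and an attack from $G$ to $N$ would be strong. Hence:
\begin{equation}\label{eq:bridge}
\text{no atom with a variable in $W_N$ attacks $N$.}
\end{equation}
A bridge attacks all variables of its targets. By~\eqref{eq:bridge}, two distinct bridges therefore share no target. In particular, every cold target has a single source.

Using Lemma~\ref{lem:mirror}(2), remove the targets of all bridges that have only cold targets. If no target is hot, then no link remains, and the problem is in $\LS$ by Theorem~\ref{thm:kw}. This covers the case in which no link interferes. Assume from now on that some target is hot.

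\paragraph{The hot targets form a chain.}
Let $O,O'$ be hot. Since (C1) fails and $q$ is connected, we may assume that every interfering link into $O$ covers $O'$. Then every term of $O'$ is a term of $O$. Let $\tau\colon N\to O$ be a non-interfering link. The bridge $N$ attacks $O'$, so it has a link $\tau'$ to $O'$ because (C2) fails. Since (I1) fails for $\tau$, no term of $O$ occurs at a non-key position of $N$ outside $\pos(\tau)$. Hence $\pos(\tau')\subseteq\pos(\tau)$. This shows that $O\succeq O'$.

Let $T$ be a greatest hot target. Every atom that attacks $T$ has a link to it, since (C2) fails. If no bridge remains, then all targets are hot and the pair is chained. Lemma~\ref{lem:chainP} gives membership in $\PT$. If (P1) and (P2) fail, Lemma~\ref{lem:chainNL} gives membership in $\NL$.

\paragraph{A bridge with a hot target.}
Suppose finally that a bridge $N$ remains. It has a hot target, whose variables occur in $T$. So $N$ attacks $T$ and has a link to it. As bridges share no target, $N$ is the only remaining bridge. We have $\cl(\vars(T))\subseteq W_N$, so (P1) holds, and only membership in $\PT$ has to be shown.

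No atom $G$ attacks $N$. Otherwise, by~\eqref{eq:bridge}, $G$ has no variable in $W_N$. So it has no link to $T$ and does not attack $T$. Since $G$ attacks $N$ and $\vars(T)\subseteq\vars(N)$, this forces $\vars(T)\subseteq G^+$. The computation of $G^+$ starts outside $W_N$ and can enter $W_N$ only by using $N$. Hence $\vars(N)\subseteq G^+$, which contradicts the attack on $N$.

Apply Lemma~\ref{lem:mirror}(1) to the possibly empty set of cold targets of $N$. The targets are now the hot ones and $N^*$. The atom $N$ has a link to every hot target, because its link to $T$ covers them all. So the mirror link covers every target, and $N^*$ is a greatest target. The only atom that attacks $N^*$ is $N$. The new pair is therefore chained, and Lemma~\ref{lem:chainP} completes the proof. \qed

\end{document}
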